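# Critical Mass in the Coevolution of Actions and Opinions: A Square-Root Law for Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coevolutionary model of Aghbolagh, Ye, Zino, Chen, and Cao, individuals revise a binary action and a continuous opinion on a two-layer network. We ask how small a committed group can be and still overturn an established norm. We assume homogeneous parameters, symmetric stochastic layers, and no prejudice or payoff advantage. Starting from consensus, $k$ committed individuals convert $O(k^2)$ others on every network, and on suitable networks of size $n$ a group of size $O(\sqrt n)$ converts everybody. Our main result is that this square-root barrier survives, with high probability, when a small constant fraction of the population initially dissents at random, provided that opinions weigh more than actions in decisions or that the two layers coincide. It holds under uniformly random or bounded-window activation, with constants independent of the size, degrees, and weights of the network. If instead actions weigh more than opinions, then for every positive density of dissent there are arbitrarily large networks on which a bounded group converts everybody with probability close to one. The case of equal weights remains open.

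**Index Terms:** dynamics on networks, opinion dynamics, coordination games, committed minority, critical mass

## I. Introduction

Experiments show that a committed minority can replace a social convention once it reaches a critical mass [1]. A model of social change should therefore say how large that mass must be. Since the network is rarely known, the most useful answers hold for every network. They should also tolerate some disagreement at the outset, since real norms are seldom unanimous.

For coordination games and majority dynamics, the standard tool is the weight of the boundary between the two camps [2], [3]. On unweighted graphs, Peleg proved bounds of order $\sqrt n$ for groups that take over monotonically [4], while Berger found groups of constant size that do so nonmonotonically [5]. For random initial conditions, Mossel, Neeman, and Tamuz [6] and Tamuz and Tessler [7] showed that the initial majority prevails, or can be recovered, under assumptions of symmetry, expansion, or bounded degree and slow growth. Without such assumptions, even an overwhelming majority can lose with probability bounded away from zero [6].

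Aghbolagh, Ye, Zino, Chen, and Cao [8] coupled a coordination game with opinion exchange. They proved convergence for homogeneous individuals on undirected networks, and asked how the network and the parameters shape the basins of attraction. Raineri, Ye, and Zino [9] added a committed minority. They gave an algorithm that decides whether a given group reverses a consensus, proved that finding a smallest such group is NP-complete, and solved the complete graph; see also [10]. These results start from unanimity and treat one network at a time.

In this paper, we determine the order of the smallest critical mass over all undirected networks, for homogeneous individuals without prejudice or payoff advantage. It is $\sqrt n$. The barrier comes from the coupling: for opinion exchange alone, or weighted coordination alone, two committed individuals can be enough.

We then let each individual dissent initially with a small constant probability. The dissenters far outnumber a group of size $\sqrt n$, and the group may be chosen after seeing who they are. If opinions weigh more than actions, or if the layers coincide, we prove that a group of size $c\sqrt n$ still fails, except with probability $e^{-c\sqrt n}$. This requires uniformly random or bounded-window activation, but no bound on degrees and no condition on growth or expansion. If actions weigh more than opinions, we construct networks on which any positive density of dissent reduces the critical mass to a constant.

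The main proof is a Peierls argument. With arbitrary degrees and weights, there are too many candidate sets of adopters for a union bound, so we sample approximations of them instead. The idea of controlling cuts by a random procedure comes from Karger and Stein [11]. Our use of random clusters is inspired by the contraction method of Ghaffari, Nowicki, and Thorup [12], and a different sampling argument for Peierls bounds appears in [13].

Section II presents the model. Section III proves the square-root law, Section IV treats initial dissent, and Section V concludes. The proofs are in the Appendix.

### A. Notation

The population is $\mathcal V=\{1,\dots,n\}$. A set $U\subseteq\mathcal V$ has complement $U^c$ and indicator vector $1_U$. For a vector $f$ and a matrix $P$, we write
$$f(U)=\sum_{i\in U}f_i,\qquad P(U,U')=\sum_{i\in U,\,j\in U'}P_{ij},$$
and $P(i,U)=P(\{i\},U)$. Inequalities between vectors or matrices are entrywise, and $z^+=\max\{z,0\}$.

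### B. Graph Theory

An *undirected two-layer network* is a pair of symmetric, nonnegative, row-stochastic matrices: the influence layer $A$ and the communication layer $W$. The *tie concentration* of individual $i$ is
$$s_i=\sum_{j}W_{ij}^2=(W^2)_{ii}>0. \tag{1}$$
It equals $1/D$ for someone who listens equally to $D$ people.

## II. Coevolutionary Model

### A. Dynamics

Individual $i$ has an action $x_i(t)\in\{-1,+1\}$ and an opinion $y_i(t)\in[-1,1]$. The following assumption holds throughout.

**Assumption 1.** The two-layer network is undirected. All individuals share the parameters $\lambda,\beta\in(0,1)$. There is no payoff advantage and no attachment to prejudices, that is, $\alpha=\gamma=0$ in [8].

At each step, a set of individuals is active and the others keep their state. Put $\rho=1-\lambda$. The best response of an active individual, derived in [8, Proposition 1], is
$$x_i(t+1)=\operatorname{sgn}\big(Wy(t)+\kappa Ax(t)\big)_i, \tag{2}$$
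$$y_i(t+1)=\rho\,(Wy(t))_i+\lambda x_i(t+1), \tag{3}$$
where a tie leaves the action unchanged, and
$$\kappa=\frac{1-\beta}{2\beta(1-\lambda)}. \tag{4}$$
Thus $\kappa$ is the weight of observed actions relative to heard opinions in a decision.

### B. Committed Individuals and Dissenters

The established norm is $-1$. Members of a *committed set* $K$ hold $x_i=y_i=+1$ at all times, as in the joint control of [9]. Activating them has no effect.

A vector $\xi\in\{0,1\}^n$ marks the *dissenters*. An uncommitted individual starts at $x_i=y_i=+1$ if $\xi_i=1$, and at $x_i=y_i=-1$ otherwise. Dissenters follow (2)–(3) like everybody else.

**Definition 1.** An *adopter* is an individual who is committed or selects $+1$ in at least one revision. The set of all adopters, over the infinite time horizon, is $S$.

Our bounds on $S$ require neither connectivity nor self-loops. Our examples can be taken to have both.

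## III. Critical Mass Analysis

A sustained action influences others directly through $A$, and indirectly through the opinions it generates. To combine the two effects, define
$$G=\sum_{k\ge0}\rho^kW^k,\qquad M=\lambda WG,\qquad J=\frac{M+\kappa A}{1+\kappa}. \tag{5}$$
The resolvent $G$ also appears in [8], [9]. The matrices $\lambda G$, $M$, and $J$ are symmetric and stochastic, so they do not increase the Euclidean norm. Moreover, $M\ge\lambda W+\lambda\rho W^2$. With $c_0=\lambda\rho/(1+\kappa)$, it follows that
$$\sum_jM_{ij}^2\le s_i,\qquad c_0W\le J,\qquad c_0s_i\le J_{ii},\qquad M\le(1+\kappa)J. \tag{6}$$
The third inequality expresses an echo: part of an individual's own action returns through the opinions of their neighbors.

**Definition 2.** The *boundary weight* of $U$ is $\partial U=J(U,U^c)$. The set $U$ is *closed* if $J(i,U)\le1/2$ for all $i\notin U$.

Intersections of closed sets are closed. The smallest closed set $\overline U$ containing $U$ is obtained by adding, one at a time, individuals who place $J$-weight greater than $1/2$ on the current set.

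**Proposition 1.** *If everybody is active infinitely often, then the set of individuals who play $+1$ from some time onward is closed.*

The next lemma starts from the boundary argument of [3]. It localizes that argument to an arbitrary subset and uses the echo to bound the size of the subset.

**Lemma 1.** *Let $Y\subseteq\mathcal V$ be totally ordered by $\prec$, and let $h\ge0$ satisfy*
$$J(i,\{j\in Y:j\prec i\})+h_i\ge\tfrac12\qquad\text{for all }i\in Y. \tag{7}$$
*For $U\subseteq Y$, put $E=2J(U,Y\setminus U)+2h(U)$. Then every initial segment $X$ of $U$ satisfies $\partial X+c_0s(X)\le E$, and*
$$|U|\le(4E/c_0+1)^2. \tag{8}$$

**Theorem 1.** *Let Assumption 1 hold and let $\xi=0$. There is a constant $C_*$, depending only on $\lambda$ and $\beta$, with the following properties.*

*(i) For every network, committed set, and activation sequence,*
$$|S|\le C_*|K|^2\qquad\text{and}\qquad s(S)\le C_*|K|. \tag{9}$$

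*(ii) For every $n$, there are a network and a committed set with $|K|\le C_*\sqrt n$ such that, if everybody is active infinitely often, all individuals eventually play $+1$ forever.*

The second bound in (9) also gives a criterion for a specific network. If everybody has at most $D$ neighbors on the communication layer, then reversing the norm requires at least $n/(C_*D)$ committed individuals, whatever the influence layer is.

**Remark 1.** Both mechanisms are needed for part (i). For $\lambda=0$, opinions follow the French–DeGroot model, and one committed individual attracts all opinions on a connected network. For $\beta=0$, actions follow the sign of $Ax$, and two committed individuals suffice on the network described at the end of Appendix C.

## IV. Scattered Dissent

Treating the dissenters as committed makes (9) useless once there are more than about $\sqrt n$ of them. We now allow a constant fraction.

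### A. Persistence of the Square-Root Law

**Assumption 2.** The variables $\xi_i$ are independent, with $\mathbb P(\xi_i=1)\le q$. The set $K$ is an arbitrary function of $\xi$. Activation follows one of two protocols:

1. At each step one individual is chosen uniformly at random, independently of $\xi$ and of the other steps.
2. Everybody is active at least once in every $T$ consecutive steps. The active sets are otherwise arbitrary and may depend on $\xi$.

The first protocol is used in the simulations of [8]. The second is that of [9], and includes synchronous updating.

**Assumption 3.** Either $\kappa<1$, or $A\le bW$ for a constant $b\ge1$.

The second alternative includes $A=W$, for all $\lambda$ and $\beta$. Below, constants may depend on $\lambda$, $\beta$, and $b$, and any other dependence is stated. They never depend on $n$ or on the network.

The first step shows that dissent contributes to each subset $U$ a random term on the scale of $s(U)$. This can be far smaller than the number of dissenters in $U$.

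**Lemma 2.** *Under Assumptions 1–3, there is a constant $C_0\ge1$ with the following property. For every $\Lambda\ge1$, if $q>0$ is small enough in terms of $\Lambda$ and $T$, there are random variables $\Xi(U)\ge0$ such that*
$$\mathbb E\,e^{\Lambda\Xi(U)}\le2e^{s(U)}\qquad\text{for each fixed }U\subseteq\mathcal V, \tag{10}$$
*and, almost surely, every $U\subseteq\overline S$ satisfies*
$$\partial U+s(U)+\sqrt{|U|}\le C_0\big[J(U,\overline S\setminus U)+\Xi(U)+|K|+1\big]. \tag{11}$$

We cannot apply (10) to $\overline S$, because that set depends on the randomness. The second step provides a single distribution, chosen in advance, that approximates every closed set at an affordable cost.

For $\delta\in(0,1)$, let $\mathcal T_\delta(Y)$ be the family of sets $U\subseteq Y$ such that
$$|Y\setminus U|\le\delta n\qquad\text{and}\qquad J(U,Y\setminus U)\le\delta\,\partial U.$$

**Lemma 3.** *Let Assumptions 1 and 3 hold. For every $\delta\in(0,1)$ there is a constant $\Gamma=\Gamma(\delta)>0$ such that every network admits a probability distribution $\nu$ on subsets of $\mathcal V$ with*
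$$\sum_{U\in\mathcal T_\delta(Y)}\nu(U)\,e^{\Gamma(\partial U+s(U))}\ge\frac12\qquad\text{for every closed }Y. \tag{12}$$

Together, the two lemmas give our main result.

**Theorem 2.** *Let Assumptions 1–3 hold. There is a constant $C$ and, for every $\varepsilon>0$, a constant $q_0=q_0(\varepsilon)>0$ such that, if $q\le q_0$, then on every network*
$$\mathbb P\Big(|S|>\varepsilon n+C(|K|+r)^2\Big)\le e^{-r}\qquad\text{for all }r\ge1. \tag{13}$$
*Under the second activation protocol, $q_0$ also depends on $T$.*

**Corollary 1.** *Under Assumptions 1–3, there is a constant $c>0$ such that, if $q\le q_0(1/8)$, $n\ge c^{-2}$, and $|K|\le c\sqrt n$, then with probability at least $1-e^{-c\sqrt n}$ there are at most $n/4$ adopters.*

For $K=\emptyset$, this is a statement about basins of attraction. The equilibria in which more than a quarter of the population plays $+1$ are reached with total probability at most $e^{-c\sqrt n}$, however many of them there are.

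### B. Collapse of the Critical Mass

When $\kappa>1$, a pair of dissenters joined by a strong influence tie can hold out against the opinions around them. Such pairs can then sustain a cascade of any length.

**Theorem 3.** *Let $\kappa>1$ and $q,\varepsilon\in(0,1)$, and let each individual dissent independently with probability $q$. There is a constant $k_0=k_0(\kappa,q,\varepsilon)$ and there are arbitrarily large networks satisfying Assumption 1, each with a fixed committed set of size $k_0$, such that the following holds with probability at least $1-\varepsilon$. For every activation sequence in which everybody is active infinitely often, all individuals eventually play $+1$ forever.*

By Theorem 1, the same networks require at least order $\sqrt n$ committed individuals when $q=0$. Theorems 2 and 3 thus show that, over all undirected two-layer networks, robustness to scattered dissent changes at $\kappa=1$, that is, on the curve $\beta(3-2\lambda)=1$.

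## V. Conclusions

For homogeneous individuals on undirected networks, without prejudice or payoff advantage, the coupling of actions and opinions imposes a critical mass of at least order $\sqrt n$, and this order is attained. Under the activation protocols considered, the barrier withstands a small constant density of random dissent if opinions outweigh actions or the layers coincide. If actions outweigh opinions, it can collapse to a constant.

Several questions remain. We have not settled $\kappa=1$ for unrelated layers. The density $q_0$ given by our proof is very small, and its best value is unknown. Deterministic schedules that activate one individual at a time have $T\ge n$, so Theorem 2 gives no uniform density for them. Finally, heterogeneous parameters generally destroy the symmetry of $J$, on which our argument relies.

## Appendix

Put $\chi=(\mathbf 1+x)/2$ and $v=(\mathbf 1+y)/2$. An active uncommitted individual $i$ chooses its action by comparing $(Wv+\kappa A\chi)_i$ with $(1+\kappa)/2$. It then replaces $v_i$ by $\rho(Wv)_i+\lambda\chi_i$, using the new action.

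### A. Proof of Proposition 1

Let $Y$ be the set in question, and let $\underline v$ be the entrywise lower limit of $v(t)$. Since everybody is active infinitely often,
$$\underline v\ge\rho W\underline v+\lambda1_Y.$$
This also holds for committed individuals, for whom the left side is $1$. Iterating gives $\underline v\ge\lambda G1_Y$, and hence
$$\liminf_{t\to\infty}\,(Wv+\kappa A\chi)\ge(1+\kappa)J1_Y.$$
If $J(i,Y)>1/2$, then $i$ selects $+1$ in all sufficiently late revisions, so $i\in Y$. ∎

### B. Proof of Lemma 1

Let $X$ be an initial segment of $U$. Each predecessor of an element of $X$ lies in $X$ or in $Y\setminus U$. Doubling (7), summing over $X$, and using symmetry gives
$$|X|\le J(X,X)-\sum_{i\in X}J_{ii}+2J(U,Y\setminus U)+2h(U).$$
Since $|X|-J(X,X)=\partial X$, the first claim follows from (6).

Put $E'=E/c_0$. Then $s(U)\le E'$, and every initial segment $X$ has $W(X,X^c)\le E'$. We may assume that $U$ is nonempty, so $E'>0$. By the Cauchy–Schwarz inequality and (6), every set $B$ satisfies
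$$\max\{W(B,B),\,M(B,B)\}\le|B|\sqrt{s(B)}. \tag{14}$$

Cut $U$ into consecutive blocks of size $k=\lceil4E'\rceil$ and a smaller remainder. A block $B$ is the difference of two initial segments, so $W(B,B^c)\le2E'\le k/2$. Thus $W(B,B)\ge k/2$, and (14) gives $s(B)\ge1/4$. There are therefore at most $4E'$ blocks, and $|U|\le(4E'+1)k\le(4E'+1)^2$. ∎

### C. Proof of Theorem 1

*A comparison bound.* We allow an arbitrary $\xi$ here, for later use. Regard the state as a right-continuous function of real time, with revisions at positive times, and write $t-$ for a left limit.

Let $\tau_i$ be the time at which $i$ becomes an adopter, with $\tau_i=0$ on $K$ and $\tau_i=\infty$ outside $S$. Put $S_t=\{i:\tau_i\le t\}$. Two vectors record what remains of the initial dissent:

- $d(t)$ indicates the dissenters who have not yet been active.
- $\pi(t)$ starts at $\xi$, and $\pi_i$ is replaced by $\rho(W\pi)_i$ whenever $i$ is active.

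Then $d$ is nonincreasing and $d\le\pi\le\mathbf 1$. Clearly $\chi(t)\le1_{S_t}+d(t)$. We also have
$$v(t)\le\pi(t)+G(\lambda1_{S_t}+1_K).$$
This holds at time zero, and always on $K$. It is preserved for inactive individuals because $S_t$ grows. For an active individual it follows from $Gf=f+\rho WGf$, since the new action satisfies $\chi_i(t)\le1_{S_t}(i)$. Multiplying by $W$ gives
$$Wv(t)\le W\pi(t)+M1_{S_t}+\lambda^{-1}M1_K. \tag{15}$$

Call $i\notin S_t$ *ready* at time $t$ if $(Wv(t)+\kappa A\chi(t))_i\ge(1+\kappa)/2$. Every $i\in S\setminus K$ is ready just before $\tau_i$. By (15), a ready individual satisfies
$$J(i,S_t)+(W\pi(t))_i+(Ad(t))_i+\lambda^{-1}M(i,K)\ge\tfrac12. \tag{16}$$

*Part (i).* Here $\pi=d=0$. If $K$ is empty, so is $S$. Otherwise, order $S$ by adoption time, breaking ties arbitrarily. By (16), condition (7) holds with $h=\lambda^{-1}M1_K+1_K$. Lemma 1 with $U=Y=S$ has $E\le4|K|/\lambda$, and (9) follows.

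*Part (ii).* Put
$$\ell=\lceil\sqrt n\,\rceil,\qquad k=1+\Big\lceil\frac2\kappa\Big(\frac n\ell+\frac\ell\lambda\Big)\Big\rceil,\qquad N=n-k.$$
We may assume $N>2\ell$, since otherwise $n$ is bounded and we can take $K=\mathcal V$. The population consists of a ring $\{0,\dots,N-1\}$ and a set $K_0$ of size $k$. On the ring, $W$ averages uniformly over the $2\ell+1$ positions within distance $\ell$. On $K_0$, it is the identity.

A row of $M$ on the ring describes a symmetric random walk that takes $j+1$ steps with probability $\lambda\rho^j$. Lifted to $\mathbb Z$, its displacement is zero with probability at most $1/\ell$. It exceeds $i$ in absolute value with probability at most $\rho^{\lfloor i/\ell\rfloor}$. Hence
$$M(i,\{0,\dots,i-1\})\ge\frac{1-g_i}2,\qquad g_i=\frac1\ell+\rho^{\lfloor i/\ell\rfloor}.$$

Let $e_i=\min\{1/2,\,g_i/\kappa\}$, and set $A_{i,i+1}=A_{i+1,i}=1/2-e_i$ for $0\le i\le N-2$. The total weight missing from the rows of the ring is at most $1+2\sum_ie_i\le k$. Spread the missing weight of each row evenly over $K_0$, symmetrically, and complete the rows of $K_0$ by self-loops.

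Commit $K_0$ and all $i$ with $e_i=1/2$. Then $|K|\le2k=O(\sqrt n)$. For every other $i$, the set $X=K\cup\{0,\dots,i-1\}$ satisfies
$$M(i,X)+\kappa A(i,X)\ge\frac{1-g_i}2+\frac\kappa2+g_i>\frac{1+\kappa}2.$$
Thus $\overline K=\mathcal V$, and Proposition 1 applies. These finitely many inequalities are strict, so they survive mixing both layers with a sufficiently small multiple of $\mathbf 1\mathbf 1^\top/n$. This makes both layers connected, with self-loops. ∎

For Remark 1, use the same influence layer with $k=2$, $e_i=1/(2n)$, and $K=K_0$. Then $A(i,X)>1/2$ for every uncommitted $i$.

### D. Two Estimates on the Initial Dissent

**Lemma 4.** *Let $P$ be doubly stochastic with $\sum_jP_{ij}^2\le s_i$ for all $i$. Let $Z$ have independent Bernoulli entries with means at most $u^2$, where $u>0$. If $\Lambda\ge1$ and $4e^\Lambda u\le1$, then every $U$ satisfies*
$$\mathbb E\exp\Big(\Lambda\sum_{i\in U}\big((PZ)_i-2u\big)^+\Big)\le\exp\big(2e^\Lambda u\,s(U)\big).$$

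*Proof.* Let $\psi(z)$ equal $0$ for $z\le0$, $z^2/(2u)$ for $0\le z\le u$, and $z-u/2$ for $z\ge u$. Then $\psi(z)\ge(z-u)^+$, and $\psi'$ takes values in $[0,1]$ and is $1/u$-Lipschitz. Put
$$g_k=\sum_{i\in U}\psi\Big(\sum_{j\le k}P_{ij}(Z_j-u)\Big).$$
We have $g_0=0$, and it suffices to bound $\mathbb E\,e^{\Lambda g_n}$.

Condition on $Z_1,\dots,Z_{k-1}$. Write $\Delta=g_k-g_{k-1}$ and $\sigma_k=\sum_{i\in U}P_{ik}^2$. Since the columns of $P$ sum to one, $|\Delta|\le1$. Taylor's inequality gives
$$\Delta\le D(Z_k-u)+\frac{\sigma_k}{2u}(Z_k-u)^2,$$
where $D\ge0$ is determined by the conditioning.

If $Z_k=1$, then $\Delta\ge0$, and $e^{\Lambda\Delta}-1\le e^\Lambda\Delta\le e^\Lambda(D+\sigma_k/u)$.

If $Z_k=0$, then $\Delta\le\min\{0,\,u(\sigma_k-D)\}$, and $e^{\Lambda\Delta}-1\le e^\Delta-1\le\Delta/2$. This case has probability at least $1/2$.

The conditional expectation of $e^{\Lambda\Delta}$ is therefore at most
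$$1+u^2e^\Lambda\Big(D+\frac{\sigma_k}u\Big)+\frac u4(\sigma_k-D)\le1+2e^\Lambda u\,\sigma_k.$$
Iterate over $k$ and use $\sum_k\sigma_k\le s(U)$. ∎

From now on, we realize the first protocol by independent Poisson clocks of rate one. This does not change the law of the activation sequence. Under the second protocol, revisions occur at the positive integers.

**Lemma 5.** *Under Assumptions 1 and 2 with $q\in(0,1)$, there are a deterministic step function $\eta\ge0$ and a random vector $Q\ge0$ such that*
$$(W\pi(t))_i+(MAd(t))_i\le\eta(t)+Q_i\qquad\text{for all }i\text{ and }t. \tag{17}$$
*As $q\to0$, both $\sup\eta$ and $\int_0^\infty\eta$ tend to zero, uniformly over networks. Under the second protocol, $\eta$ jumps only at integers. For each $\Lambda\ge1$ and all $q$ small enough in terms of $\Lambda$, we have $\mathbb E\,e^{\Lambda Q(U)}\le e^{s(U)}$ for every $U$.*

*Proof.* Put $u_m=2^{-m}\sqrt q$ and $t_0=0$. Let $t_m-t_{m-1}$ equal $\log(1/u_m^2)$ under the first protocol, and $T$ under the second.

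Let $Z^0=\xi$. For $m\ge1$, let $Z^m$ indicate the individuals who are not active during $(t_{m-1},t_m]$, so that $Z^m=0$ under the second protocol. All entries of these vectors are independent, and those of $Z^m$ have means at most $u_m^2$.

For $t\ge t_m$, clearly $d(t)\le Z^m$. We claim that also
$$\pi(t)\le g^m:=\sum_{l=0}^m(\rho W)^{m-l}GZ^l.$$
Since $\rho Wg^m\le g^m$, this bound persists once it holds. It holds at time zero for $m=0$. Suppose it holds at $t_m$. An individual active during $(t_m,t_{m+1}]$ has $\pi_i(t_{m+1})\le(\rho Wg^m)_i$, while any other has $\pi_i(t_{m+1})\le1=Z_i^{m+1}$. As $g^{m+1}=\rho Wg^m+GZ^{m+1}$, the claim follows by induction.

Let $P_k=M(W^k+A)/2$. By (6), these matrices satisfy the hypothesis of Lemma 4. For $t\in[t_m,t_{m+1})$, we obtain
$$W\pi(t)+MAd(t)\le\frac2\lambda\sum_{l=0}^m\rho^{m-l}P_{m-l}Z^l.$$
Thus (17) holds with
$$\eta(t)=\frac4\lambda\sum_{l=0}^m\rho^{m-l}u_l,\qquad Q_i=\frac2\lambda\sum_{l,k\ge0}\rho^k\big((P_kZ^l)_i-2u_l\big)^+.$$
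We have $\sup\eta\le8\sqrt q/\lambda$. The integral of $\eta$ is $O(\sqrt q\log(e/q))$ under the first protocol and $O(T\sqrt q)$ under the second.

Finally, put $\Lambda'=2\Lambda/\lambda^2$ and assume $4e^{\Lambda'}\sqrt q\le1$. Use independence over $l$, Jensen's inequality over $k$ with weights $\lambda\rho^k$, and Lemma 4 with parameter $\Lambda'$. This gives
$$\mathbb E\,e^{\Lambda Q(U)}\le\prod_{l\ge0}\exp\big(2e^{\Lambda'}u_l\,s(U)\big)\le e^{s(U)}.\qquad∎$$

### E. Proof of Lemma 2

Put $\theta=(1-\kappa)/2$ if $\kappa<1$, and $\theta=\lambda/(4b)$ otherwise. Let
$$F=Q+\lambda^{-1}M1_K+1_K,\qquad\text{so that}\qquad F(U)\le Q(U)+2|K|/\lambda.$$

*Step 1: Adoption needs support on the communication layer.* Every individual $i$ who is ready at time $t$ satisfies
$$M(i,S_t)+(W\pi(t))_i+\lambda^{-1}M(i,K)\ge\theta.$$
For $\kappa<1$, this follows from (15), because $A\chi\le\mathbf 1$ forces $(Wv)_i\ge\theta$. For $A\le bW$, it follows from (16), because $J\le bM/\lambda$ and $Ad\le bW\pi$. Take $q$ so small that $\sup\eta\le\theta/2$. By (17), every ready individual then satisfies
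$$M(i,S_t)+F_i\ge\theta/2. \tag{18}$$

*Step 2: Applying Lemma 1.* Order $S$ by adoption time, and append $\overline S\setminus S$ in the order in which the closure adds its elements. For $i\in S\setminus K$, set
$$\zeta_i=(Ad(\tau_i-))_i\in[0,1],\qquad h_i=F_i+\eta(\tau_i-)+\zeta_i.$$
For all other $i$, set $h_i=F_i$. By (16) and (17), condition (7) holds with $Y=\overline S$.

Fix $U\subseteq\overline S$, and write
$$U'=(U\cap S)\setminus K,\qquad I=J(U,\overline S\setminus U),$$
$$H=\sum_{i\in U'}\eta(\tau_i-),\qquad E=2I+2h(U).$$
Lemma 1 gives $\partial(U\cap S_t)\le E$ for all $t$, and
$$\partial U+s(U)+\sqrt{|U|}\le5E/c_0+1. \tag{19}$$

*Step 3: Charging the influence of dissenters to earlier adopters.* Apply (18) just before $\tau_i$, multiply by $\zeta_i$, and sum over $U'$:
$$\frac\theta2\sum_{i\in U'}\zeta_i\le F(U)+\sum_{j\in S}\ \sum_{i\in U':\,\tau_i>\tau_j}M_{ji}\zeta_i.$$
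The terms with $j\notin U$ total at most $(1+\kappa)I$. For $j\in U\cap K$, the inner sum is at most $1\le F_j$. For $j\in U'$, we use that $d$ is nonincreasing: the inner sum is at most
$$(MAd(\tau_j-))_j\le\eta(\tau_j-)+F_j.$$
Hence $\frac\theta2\sum_{i\in U'}\zeta_i\le2F(U)+(1+\kappa)I+H$. For a constant $C_1$, this gives
$$E\le C_1\big(I+F(U)+H\big). \tag{20}$$

*Step 4: Bounding the speed of adoption.* Let $N_t$ be the number of ready individuals in $U$ at time $t$. Summing (18) over them gives
$$\frac\theta2N_t\le(1+\kappa)\big(\partial(U\cap S_t)+I\big)+F(U).$$
Therefore $N_t\le C_2E$, where $C_2=4(1+\kappa)/\theta$. Define
$$R(U)=H-2\int_0^\infty\eta(t)N_t\,dt,\qquad\Xi(U)=Q(U)+R(U)^+.$$
If $q$ is so small that $4C_1C_2\int\eta\le1$, then (20) yields
$$E\le2C_1\big(I+F(U)+R(U)^+\big).$$
With (19), this proves (11), with $C_0$ independent of $\Lambda$, $q$, and $T$.

*Step 5: Exponential moments.* The definitions of $H$, $N_t$, and $R(U)$ make sense for every fixed $U\subseteq\mathcal V$.

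Under the second protocol, someone who adopts at time $t+1$ is ready throughout $[t,t+1)$. Hence $R(U)\le0$.

Under the first protocol, let $R_t$ be defined like $R(U)$ but using only times up to $t$. Given $\xi$ and the past of the clocks, adoptions in $U$ occur at rate at most $N_t$. Assume $2\Lambda\sup\eta\le1$. Each adoption multiplies $e^{2\Lambda R_t}$ by at most $1+4\Lambda\eta(t-)$, and between adoptions this process decays at rate $4\Lambda\eta(t)N_t$. It is thus a nonnegative supermartingale, and Fatou's lemma gives $\mathbb E\,e^{2\Lambda R(U)}\le1$.

In both cases, $\mathbb E\,e^{2\Lambda R(U)^+}\le2$. Lemma 5 with parameter $2\Lambda$ and the Cauchy–Schwarz inequality now give (10). ∎

### F. Proof of Lemma 3

Let $\theta$ be as in Appendix E. If $U$ is closed and $i\notin U$, then $J(i,U^c)\ge1/2$. Under either alternative of Assumption 3, this implies
$$M(i,U^c)\ge\theta. \tag{21}$$
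Choose $L\ge1$ such that $4Le^{-L\theta/2}\le1/3$.

*The distribution.* We define a Markov chain on closed sets. Before each move, it stops with probability $1/2$. A move from $U$ to $U^\dagger$ is made as follows.

1. Choose a root $o$. With probability $1/2$, choose it uniformly in $\mathcal V$. Otherwise, choose $o\in U^c$ with probability $J(o,U)/\partial U$, or uniformly in $\mathcal V$ if $\partial U=0$.
2. If $o\in U$, set $U^\dagger=U$. Otherwise, open each pair $\{i,j\}\subseteq U^c$ independently with probability $1-e^{-LM_{ij}}$. Let $B$ be the open component of $o$, and set $U^\dagger=\overline{U\cup B}$.

Let $\nu_U$ be the law of the final set when the chain starts from $U$, and put $\nu=\nu_\emptyset$. It depends only on the network and the parameters.

Fix a closed set $Y$. For $X\subseteq Y$, define the additive set function
$$\varphi(X)=s(X)+J(X,Y^c)\le s(X)+\partial X.$$
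Let $U\subseteq Y$ be closed and not in $\mathcal T_\delta(Y)$. One of the two conditions defining $\mathcal T_\delta(Y)$ fails, so $\mathbb P(o\in Y\setminus U)\ge\delta/2$.

Condition on such a root. Let $B'$ be its component when only pairs inside $Y\setminus U$ are used. For $X\subseteq Y\setminus U$, independence gives
$$\mathbb P(B=X)=\mathbb P(B'=X)\,e^{-LM(X,Y^c)}\ge\mathbb P(B'=X)\,e^{-L(1+\kappa)\varphi(X)}. \tag{22}$$

*A component is likely to increase $\varphi$ by a constant.* Put $c_1=\theta^2/(16(1+\kappa))$. Suppose that $X\subseteq Y\setminus U$ has $k\ge1$ elements and $\varphi(X)<c_1$. By (14) and (6), both $M(X,X)$ and $M(X,Y^c)$ are at most $k\theta/4$. By (21),
$$M\big(X,\,Y\setminus(U\cup X)\big)\ge k\theta/2.$$
It follows that
$$\mathbb P(B'=X)\le e^{-Lk\theta/2}\,\mathbb P(X\text{ is connected by open pairs inside }X).$$

The last probability, summed over all $k$-element sets containing $o$, is at most $(4L)^{k-1}$. Indeed, a connected set contains an open spanning tree, and there are at most $4^{k-1}$ rooted plane trees on $k$ vertices. Each has at most $L^{k-1}$ open copies rooted at $o$ in expectation, since $1-e^{-LM_{ij}}\le LM_{ij}$ and $M$ is stochastic. Therefore
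$$\mathbb P\big(\varphi(B')<c_1\big)\le\sum_{k\ge1}(4L)^{k-1}e^{-Lk\theta/2}\le\frac12. \tag{23}$$

*Induction.* Set $\Gamma=L(1+\kappa)+c_1^{-1}\log(8/\delta)$. If $B\subseteq Y$, then $U^\dagger\subseteq Y$ because $Y$ is closed, and $\varphi(U^\dagger)\ge\varphi(U)+\varphi(B)$. By (22) and (23),
$$\mathbb E\Big[e^{\Gamma\varphi(U^\dagger)};\ U\subsetneq U^\dagger\subseteq Y\Big]\ge\frac\delta2\cdot\frac12\cdot\frac8\delta\,e^{\Gamma\varphi(U)}=2e^{\Gamma\varphi(U)}. \tag{24}$$

We claim that every closed $U\subseteq Y$ satisfies
$$\sum_{X\in\mathcal T_\delta(Y)}\nu_U(X)\,e^{\Gamma\varphi(X)}\ge\tfrac12e^{\Gamma\varphi(U)}.$$
We use induction on $|Y\setminus U|$. If $U\in\mathcal T_\delta(Y)$, which includes $U=Y$, then stopping immediately gives the bound. Otherwise the chain moves with probability $1/2$, and the induction hypothesis and (24) give at least $\frac12\cdot\frac12\cdot2e^{\Gamma\varphi(U)}$. Taking $U=\emptyset$ proves (12). ∎

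### G. Proof of Theorem 2 and Corollary 1

Take $C_0$ from Lemma 2 and set $\delta=\min\{\varepsilon,1/(2C_0)\}$. Take $\Gamma$ and $\nu$ from Lemma 3, and put $\Lambda=2C_0(\Gamma+1)$. Choose $q_0$ so that Lemma 2 applies with this $\Lambda$. Since $q$ is only an upper bound, we may assume $q=q_0$.

By (10) and Markov's inequality, with probability at least $1-e^{-r}$,
$$\sum_U\nu(U)\,e^{\Lambda\Xi(U)-s(U)}\le2e^r.$$
On this event, compare with (12) for $Y=\overline S$. Some $U\in\mathcal T_\delta(\overline S)$ must satisfy
$$e^{\Lambda\Xi(U)-s(U)}\le4e^r\,e^{\Gamma(\partial U+s(U))}.$$
Taking logarithms and dividing by $\Gamma+1$ gives
$$2C_0\,\Xi(U)\le\partial U+s(U)+r+2.$$

On the other hand, $C_0J(U,\overline S\setminus U)\le\partial U/2$, so (11) implies
$$\partial U+s(U)+\sqrt{|U|}\le2C_0\big(\Xi(U)+|K|+1\big).$$
Combining the two inequalities, we obtain
$$\sqrt{|U|}\le r+2+2C_0(|K|+1)\le(2C_0+3)(|K|+r).$$
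Since $|S|\le|\overline S|\le|U|+\varepsilon n$, this proves (13) with $C=(2C_0+3)^2$.

For Corollary 1, take $\varepsilon=1/8$, $c=(32C)^{-1/2}$, and $r=c\sqrt n$. ∎

### H. Proof of Theorem 3

Put $\mu=(1+\kappa)/(2\kappa)\in(1/2,1)$ and $p=q^2/2$. An active individual who places $A$-weight greater than $\mu$ on people playing $+1$ selects $+1$, whatever the opinions are.

Choose an integer $m\ge4$ with $2/m<(1-\mu)p/2$, and set $\omega=\mu-2/m>0$. Then
$$\omega+(1-\omega)p/2>\mu. \tag{25}$$

*The network.* Let $N_l=N_0+l$, where $N_0$ is a large constant. Take any $L\ge1$ for which $N_{L+1}$ is even. For $0\le l\le L$, the community $V_l$ has three parts:

- an entry set $X_l$ of size $N_l$;
- a body $B_l$ of size $(m-2)N_l$;
- an exit set $X_l'$ of size $N_{l+1}$.

The matrix $W$ averages uniformly within each community, so $M=W$.

To the $k$th member $j$ of $B_l$, assign the number
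$$f_j=\mu-\frac{N_l+k-1/2}{\kappa mN_l}\in(1-\mu,\mu).$$
These numbers have mean $1/2$ over $B_l$. The influence layer has the following symmetric weights.

1. Match $X_{l-1}'$ perfectly with $X_l$ for $1\le l\le L$, and split $X_L'$ into pairs. Each matched pair has weight $\omega$.
2. Each pair in $X_l\times X_l'$ has weight $(1-\omega)/N_{l+1}$.
3. Each pair $(i,j)\in B_{l-1}\times B_l$ has weight $2(1-f_i)f_j/|B_l|$.

The third rule gives $A(i,B_l)=1-f_i$ and $A(j,B_{l-1})=f_j(1-1/N_l)$. All row sums are therefore at most one, and we complete them by self-loops. Commit $K=V_0$, whose size $k_0=mN_0+1$ does not depend on $L$.

*Dissenters who persist.* Let $Y_0$ consist of $K$ and all matched pairs in which both members dissent. Consider the event that $Y_0$ contains at least a fraction $p$ of every entry set and every exit set. By Hoeffding's inequality, it fails with probability at most $2\sum_{l\ge1}e^{-p^2N_l}$. This is below $\varepsilon$ for large $N_0$, uniformly in $L$.

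On this event, (25) gives $A(i,Y_0)>\mu$ for every $i\in Y_0\setminus K$. By induction on time, all of $Y_0$ plays $+1$ forever.

*The cascade.* Let $Y\supseteq Y_0$ be the closed set of Proposition 1. It contains every $i$ for which $M(i,Y)+\kappa A(i,Y)>\kappa\mu$. Suppose that $V_{l-1}\subseteq Y$. We show that $V_l\subseteq Y$.

Each $i\in X_l$ has its partner in $Y$, so $A(i,Y)\ge\omega+(1-\omega)p>\mu$. Hence $X_l\subseteq Y$.

Next, let $j$ be the $k$th member of $B_l$, and suppose that the earlier members belong to $Y$. Counting the persistent dissenters in $X_l'$, we get
$$M(j,Y)+\kappa A(j,Y)\ge\frac{N_l+k-1+pN_l}{mN_l+1}+\kappa f_j\Big(1-\frac1{N_l}\Big)=\kappa\mu+\frac pm+O\Big(\frac1{N_0}\Big).$$
The error is uniform in $k$, $l$, and $L$. For large $N_0$, induction on $k$ gives $B_l\subseteq Y$.

Finally, each $i\in X_l'$ satisfies
$$M(i,Y)+\kappa A(i,Y)\ge1-\frac1m+\kappa(1-\omega)+O\Big(\frac1{N_0}\Big)=\kappa\mu+\frac{2\kappa-1}m+O\Big(\frac1{N_0}\Big).$$
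So $X_l'\subseteq Y$ for large $N_0$. By induction on $l$, we conclude that $Y=\mathcal V$.

Only finitely many strict inequalities were used for each network. As in Appendix C, a sufficiently small perturbation makes both layers connected, with self-loops. ∎
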